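# On the optimal complexity of the cubic Newton method without Lipschitz constants or bounded sublevel sets

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We study the problem

$$\underset{x\in\mathbb{R}^n}{\text{minimize}}\quad f(x), \tag{1.1}$$

for a twice continuously differentiable function $f\ge f_{\rm low}$ that need not be convex. Starting from $x_0$, we seek a point with $\|\nabla f(x)\|\le\varepsilon$, and we count the points at which $f$ and its derivatives are evaluated. We write $\Delta=f(x_0)-f_{\rm low}$ and $\mathcal L_f(x_0)=\{x: f(x)\le f(x_0)\}$.

When the Hessian is $L$-Lipschitz continuous, the cubic Newton method of Nesterov and Polyak (2006) needs $\mathcal O(\Delta L^{1/2}\varepsilon^{-3/2})$ evaluations, and no method does better in high dimension (Carmon et al., 2020). Adaptive variants do not need to know $L$ (Cartis et al., 2011b) and extend to Hölder continuous Hessians (Grapiglia and Nesterov, 2017).

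Two lines of work dispense with a global constant. Goyens and Grapiglia (2025, Theorem 3.5) assume that $f\in\mathcal C^3$ and that $\mathcal L_f(x_0)$ is bounded. Their bound has the leading term

$$24\,\Delta\max\{\sigma_{\min},4L_\Omega\}^{1/2}\varepsilon^{-3/2}. \tag{1.2}$$

Here $\sigma_{\min}>0$ is a floor on the regularization parameter, and $L_\Omega$ is the maximum of $\|\mathrm D^3f\|$ on a convex neighbourhood $\Omega$ of $\mathcal L_f(x_0)$ that grows as $\sigma_{\min}$ decreases.

The second line lets the constant grow with the gradient, as Zhang et al. (2020) and Li et al. (2023) did for first-order methods. Gratton et al. (2025) and Jerad (2026) obtain $\mathcal O(|\log\varepsilon|\,\varepsilon^{-3/2})$ under conditions of this type. The sharpest result we know is due to Fang et al. (2026). If $\|\mathrm D^3f\|\le L_0+L_1\|\nabla f\|$ on $\mathbb R^n$, they reach $\|\nabla f(x)\|\le\varepsilon$ and $\nabla^2f(x)\succeq-\varepsilon_H\mathrm{Id}$ in

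$$\mathcal O\left(\Delta\left(\frac{L_0^{1/2}}{\varepsilon^{3/2}}+\frac{L_1^{1/2}}{\varepsilon}+\frac{L_0^2}{\varepsilon_H^3}+\frac{L_1}{\varepsilon_H}\right)\right) \tag{1.3}$$

evaluations, up to additive logarithms.

Both (1.2) and (1.3) charge the whole decrease $\Delta$ at the worst rate. Moreover, neither applies to $f(x)=(x_1x_2-1)^2$, whose third derivative is unbounded on its set of minimizers.

In this paper we prove an explicit bound for **every $\mathcal C^2$ function that is bounded below** (Theorem 3.4). It is an integral over function values. For $f\in\mathcal C^3$ it gives, up to additive logarithms,

$$\mathcal O\left(\int_{f_{\rm low}}^{f(x_0)}\frac{\mathrm dt}{b(t)}\right)\quad\text{whenever}\quad\|\mathrm D^3f(x)\|\le\frac{\max\{\varepsilon,\|\nabla f(x)\|\}^3}{b(f(x))^2}\ \text{ on }\mathcal L_f(x_0), \tag{1.4}$$

where $b$ is any positive $1$-Lipschitz function, unknown to the method. A constant $b$ already removes $\sigma_{\min}$ from (1.2) and replaces $\Omega$ by the sublevel set itself. The theorem also contains (1.3), and extends it to arbitrary growth in the gradient and to general moduli of continuity of the Hessian.

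For first-order stationarity we prove matching lower bounds, for every such modulus (Theorem 4.1) and for every slowly varying $b$ (Theorem 4.2). They hold for randomized methods that use derivatives of all orders. All comparisons are up to additive logarithms and absolute constants, and our constant is much larger than the one in (1.2). The method is a modification of that of Goyens and Grapiglia. Proposition 4.3 shows that some modification is necessary.

## 2 The cubic Newton method

At a point $x$, let $g=\nabla f(x)$, $H=\nabla^2f(x)$ and $\lambda(x)=\max\{0,-\lambda_{\min}(H)\}$. Given $\varepsilon\in(0,\infty)$ and $\varepsilon_H\in(0,\infty]$, we call $x$ a *solution* if $\|g\|\le\varepsilon$ and $\lambda(x)\le\varepsilon_H$. The choice $\varepsilon_H=\infty$ asks for first-order stationarity only.

For $\sigma>0$, the cubic model is

$$m_{x,\sigma}(s)=f(x)+\langle g,s\rangle+\tfrac12\langle Hs,s\rangle+\tfrac\sigma6\|s\|^3 .$$

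We require trial steps to satisfy

$$m_{x,\sigma}(s)\le f(x),\qquad\|\nabla m_{x,\sigma}(s)\|\le\tfrac\sigma4\|s\|^2, \tag{2.1}$$

$$\langle g,s\rangle\le0,\qquad\lambda(x)\le\tfrac{3\sigma}4\|s\|. \tag{2.2}$$

A global minimizer of the model satisfies $(H+\frac\sigma2\|s\|\mathrm{Id})s=-g$ with $H+\frac\sigma2\|s\|\mathrm{Id}\succeq0$ (Cartis et al., 2011a, Theorem 3.1), so it meets all four conditions. Enforcing them costs no evaluation of $f$. Conditions like (2.2) appear in Marumo and Takeda (2026) and Fang et al. (2026).

The method of Goyens and Grapiglia imposes only (2.1). It doubles $\sigma$ until

$$f(x)-f(x+s)\ge\frac{\|\nabla f(x+s)\|^{3/2}}{12\sqrt\sigma}, \tag{2.3}$$

and starts the next iteration from $\max\{\sigma_{\min},\sigma/2\}$. We drop $\sigma_{\min}$, as Fang et al. (2026) do, and we change the test. Let

$$\mu_\sigma(x)=\max\left\{\sqrt{\frac{\|\nabla f(x)\|}{\sigma}},\frac{\lambda(x)}\sigma\right\},\qquad\psi_\sigma(x)=\sigma\mu_\sigma(x)^3 .$$

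Up to constants, $\mu_\sigma$ is the optimality measure of Nesterov and Polyak (2006). Both quantities are nonincreasing in $\sigma$, and

$$\tfrac14\psi_\sigma(x)\le\psi_{2\sigma}(x)\le2^{-1/2}\psi_\sigma(x). \tag{2.4}$$

A trial at iteration $k$ is compared with the *reference value*

$$v_0(\sigma)=f(x_0),\qquad v_k(\sigma)=f(x_k)+\tfrac1{96}\psi_\sigma(x_k)\quad(k\ge1).$$

The test therefore tolerates a small increase of $f$. A related nonmonotone test was used by Grapiglia et al. (2022) to absorb finite-difference errors.

**Algorithm 1** Adaptive, inexact and nonmonotone cubic Newton method

> **Step 0: Initialization.** Choose $\varepsilon$, $\varepsilon_H$, $x_0$ and $\sigma_0>0$. If $\nabla f(x_0)\ne0$, raise $\sigma_0$ if needed so that $\sigma_0\|\nabla f(x_0)\|\ge16\|\nabla^2f(x_0)\|^2$. Set $k=0$.
>
> **Step 1: Termination.** If $x_k$ is a solution, return it.
>
> **Step 2: Step computation.** For $\sigma=\sigma_k,2\sigma_k,4\sigma_k,\dots$, compute $s$ satisfying (2.1) and (2.2) at $x_k$, until
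> $$f(x_k+s)+\tfrac1{12}\psi_\sigma(x_k+s)\le v_k(\sigma). \tag{2.5}$$
> Set $x_{k+1}=x_k+s$ and $\sigma_{k+1}=\sigma/2$. Increase $k$ by one and go to Step 1.

## 3 Convergence and complexity analysis

The classical analysis bounds $\sigma$ from above and then counts the accepted steps. We count the rejected steps instead, by assigning to each one its own interval of function values. We begin with the length of the steps, under the only assumption that the main theorem needs.

**A1.** *The function $f$ is twice continuously differentiable and $f\ge f_{\rm low}$ on $\mathbb R^n$.*

**Lemma 3.1.** *Let $s$ be a trial step at $x=x_k$ with parameter $\sigma$, and let $\mu=\mu_\sigma(x)$. Then*

$$\|s\|\le5\mu\qquad\text{and}\qquad\|g+Hs\|\le\tfrac34\sigma\|s\|^2. \tag{3.1}$$

*If $k=0$, then also $\|s\|\ge\mu$.*

*Proof.* The first condition in (2.1) gives

$$\tfrac\sigma6\|s\|^3\le\|g\|\|s\|+\tfrac12\lambda(x)\|s\|^2\le\sigma\mu^2\|s\|+\tfrac\sigma2\mu\|s\|^2 .$$

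Hence $\|s\|^2\le6\mu^2+3\mu\|s\|$, which forces $\|s\|\le5\mu$. The second inequality in (3.1) follows from (2.1) and $\nabla m_{x,\sigma}(s)=g+Hs+\frac\sigma2\|s\|s$.

Let $k=0$ and $a=\sqrt{\|g\|/\sigma}$. If $g\neq0$, Step 0 ensures $\|H\|\le\sigma a/4$. Thus $\sigma a^2=\|g\|\le\frac\sigma4a\|s\|+\frac34\sigma\|s\|^2$, and so $\|s\|\ge a$. This also holds if $g=0$. Finally, (2.2) gives $\|s\|\ge\lambda(x)/\sigma$. □

The next lemma replaces the boundedness of the sublevel set. Define

$$K=\{x\in\mathcal L_f(x_0):\|x-x_0\|\le R\},\qquad R=\begin{cases}5\mu_{\sigma_0}(x_0)+480\Delta/\varepsilon&\text{if }\varepsilon_H=\infty,\\ \infty&\text{otherwise.}\end{cases}$$

**Lemma 3.2.** *Under A1, the reference values of the successive trials form a nonincreasing sequence in $[f_{\rm low},f(x_0)]$, and*

$$\sum_{k\ge1}\psi_{\sigma_k}(x_k)\le96\Delta. \tag{3.2}$$

*All trial points are within distance $R$ of $x_0$, and all iterates belong to $K$.*

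*Proof.* After a rejection, $v_k(2\sigma)\le v_k(\sigma)$ by (2.4). After an acceptance with parameter $\sigma=2\sigma_{k+1}$, inequalities (2.5) and (2.4) give

$$v_k(\sigma)\ge f(x_{k+1})+\tfrac1{48}\psi_{\sigma_{k+1}}(x_{k+1})=v_{k+1}(\sigma_{k+1})+\tfrac1{96}\psi_{\sigma_{k+1}}(x_{k+1}).$$

The sequence starts at $f(x_0)$, and $v_k(\sigma)\ge f(x_k)\ge f_{\rm low}$. This proves the first claim, (3.2), and $x_k\in\mathcal L_f(x_0)$.

Let $\varepsilon_H=\infty$. Steps are computed only when $\|\nabla f(x_k)\|>\varepsilon$, in which case $\psi_\sigma(x_k)\ge\varepsilon\mu_\sigma(x_k)$. By (3.1), trial steps have length at most $5\mu_{\sigma_0}(x_0)$ for $k=0$, and at most $5\psi_{\sigma_k}(x_k)/\varepsilon$ for $k\ge1$. By (3.2), these bounds sum to at most $R$. □

We now define the quantity that replaces the Lipschitz constant. For a segment $[x,y]$, let

$$l=\|y-x\|,\qquad\omega=\max_{z\in[x,y]}\|\nabla^2f(z)-\nabla^2f(x)\|,\qquad G=\max_{z\in[x,y]}\|\nabla f(z)\|.$$

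The segment is *admissible* if $[x,y]\subseteq K$, $\omega>0$ and $18\omega\ge\lambda(x)$. With $\inf\emptyset=\infty$, set

$$\delta(x)=\inf\left\{\max\{\omega l^2,\ G^2/\omega\}:\ [x,y]\text{ is admissible}\right\}. \tag{3.3}$$

Informally, $\delta(x)$ is the scale of function values on which the quadratic model at $x$ is reliable. We transfer it to the axis of function values by setting

$$d(t)=\inf\{\delta(x)+|f(x)-t|:\ x\in K\text{ is not a solution}\},\qquad\mathcal I=\int_{f_{\rm low}}^{f(x_0)}\frac{\mathrm dt}{d(t)}. \tag{3.4}$$

The function $d$ is $1$-Lipschitz or identically infinite.

The quantity $\delta$ is close in spirit to the gradient-normalized smoothness of Semenov et al. (2025). They work with positive semidefinite model matrices, and their nonconvex bound uses the worst value along the trajectory. Integration over function values is familiar from gradient inequalities (Kurdyka, 1998).

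**Lemma 3.3.** *Under A1, if a trial step at $x_k$ with parameter $\sigma$ is rejected, then $\delta(x_k)\le750\,\psi_\sigma(x_k)$.*

*Proof.* Write $x=x_k$, $\mu=\mu_\sigma(x)>0$ and $r=\max\{\|s\|,\mu/3\}$, so that $\mu/3\le r\le5\mu$. Let $\bar\tau$ be the largest number in $[0,1]$ such that

$$\|\nabla^2f(x+\tau s)-H\|\le\sigma r/6\qquad\text{for all }\tau\in[0,\bar\tau].$$

Fix $\tau\in[0,\bar\tau]$. By (2.2), $\tau\langle g,s\rangle\le\tau^2\langle g,s\rangle$. Taylor's theorem and (2.1) then give

$$\begin{aligned}f(x+\tau s)&\le f(x)+\tau^2\left(\langle g,s\rangle+\tfrac12\langle Hs,s\rangle+\tfrac\sigma{12}r\|s\|^2\right)\\&\le f(x)+\tau^2\left(\tfrac\sigma{12}r\|s\|^2-\tfrac\sigma6\|s\|^3\right).\end{aligned}$$

If $r=\|s\|$, the last bracket equals $-\sigma r^3/12$. Otherwise $\|s\|<r=\mu/3$, so $k\ge1$ by Lemma 3.1. The bracket is then at most $\sigma r^3/12$, while $v_k(\sigma)-f(x)=\frac{27}{96}\sigma r^3\ge\sigma r^3/6$. In both cases,

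$$f(x+\tau s)\le v_k(\sigma)-\tfrac{\tau^2}{12}\sigma r^3. \tag{3.5}$$

As in Fang et al. (2026), we use that $g+\tau Hs$ is a convex combination of $g$ and $g+Hs$. With (3.1) and (2.2), we obtain

$$\|\nabla f(x+\tau s)\|\le(1-\tau)\|g\|+\tau\left(\tfrac34\sigma\|s\|^2+\tfrac\sigma6r\|s\|\right)\le(1-\tau)\sigma\mu^2+\tau\sigma r^2, \tag{3.6}$$

$$\lambda(x+\tau s)\le\lambda(x)+\tfrac\sigma6r\le\sigma r. \tag{3.7}$$

If $\bar\tau=1$, then (3.6) and (3.7) give $\psi_\sigma(x+s)\le\sigma r^3$, and (3.5) shows that the step is accepted. Hence $\bar\tau<1$.

By continuity, the segment $[x,x+\bar\tau s]$ has $\omega=\sigma r/6\ge\sigma\mu/18\ge\lambda(x)/18$. It lies in $K$ by (3.5) and Lemma 3.2, so it is admissible. Moreover, $l\le r$ and $G\le\sigma\max\{\mu,r\}^2$. Therefore

$$\omega l^2\le\frac{\sigma r^3}6\le21\,\sigma\mu^3,\qquad\frac{G^2}\omega\le6\sigma\max\left\{\frac{\mu^4}r,r^3\right\}\le750\,\sigma\mu^3 .\qquad\square$$

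We can now state the main result. Let $\log_2^+=\max\{0,\log_2\}$ and $\sigma_*=\min\{\varepsilon^3\Delta^{-2},\varepsilon_H^{3/2}\Delta^{-1/2}\}$.

**Theorem 3.4 (Complexity of Algorithm 1).** *Assume A1 and suppose that $x_0$ is not a solution. If $\mathcal I<\infty$, Algorithm 1 returns a solution after at most*

$$5\cdot10^5\,\mathcal I+58+4\log_2^+\frac{\psi_{\sigma_0}(x_0)}{\Delta}+\log_2^+\frac{\sigma_0}{\sigma_*} \tag{3.8}$$

*evaluations of $f$, $\nabla f$ and $\nabla^2f$. If $\varepsilon_H=\infty$, then $\mathcal I$ is always finite.*

*Proof.* Note that $\Delta>0$, since $x_0$ is not a minimizer.

Consider a rejection at an iteration $k\ge1$ with parameter $\sigma$, and let $\psi=\psi_\sigma(x_k)$. By (2.4), the interval $J=[v_k(2\sigma),v_k(\sigma)]$ has length at least $(1-2^{-1/2})\psi/96$. For $t\in J$, Lemma 3.3 gives

$$d(t)\le\delta(x_k)+|f(x_k)-t|\le\left(750+\tfrac1{96}\right)\psi .$$

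Hence

$$\int_J\frac{\mathrm dt}{d(t)}\ge\frac{1-2^{-1/2}}{72001}>\frac1{246000}.$$

By Lemma 3.2, the intervals of different rejections have disjoint interiors and lie in $[f_{\rm low},f(x_0)]$. So there are at most $246000\,\mathcal I$ rejections with $k\ge1$.

Now suppose that the $i$-th trial of iteration $0$ is rejected, and let $d_0=d(f(x_0))$. Lemma 3.3 and (2.4) give $d_0\le750\cdot2^{-(i-1)/2}\psi_{\sigma_0}(x_0)$. Since $d$ is $1$-Lipschitz, $\mathcal I\ge\ln(1+\Delta/d_0)$, so $d_0\ge\Delta e^{-\mathcal I}$. Thus $i\le21+3\mathcal I+2\log_2^+(\psi_{\sigma_0}(x_0)/\Delta)$. The total number $U$ of rejections therefore satisfies

$$U\le2.5\cdot10^5\,\mathcal I+21+2\log_2^+\frac{\psi_{\sigma_0}(x_0)}\Delta. \tag{3.9}$$

In particular, Step 2 always ends.

Next, let $x_k$ with $k\ge1$ be an iterate that is not a solution. By (3.2),

$$\min\{\varepsilon^{3/2}\sigma_k^{-1/2},\ \varepsilon_H^3\sigma_k^{-2}\}\le\psi_{\sigma_k}(x_k)\le96\Delta,$$

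so $\sigma_k\ge2^{-14}\sigma_*$. Each rejection doubles the parameter and each acceptance halves it, so $\sigma_k\le2^{U-k}\sigma_0$. Hence the method stops after $T\le U+15+\log_2^+(\sigma_0/\sigma_*)$ accepted steps. It uses $1+T+U$ evaluations, and (3.9) gives (3.8).

Finally, let $\varepsilon_H=\infty$. Then $K$ is compact. Every admissible segment that starts at a non-solution has $G>\varepsilon$ and $\omega\le2\max_K\|\nabla^2f\|$. Thus $\mathcal I\le2\Delta\varepsilon^{-2}\max_K\|\nabla^2f\|<\infty$. □

It remains to bound $\mathcal I$ by familiar quantities. We repeatedly use that a maximum dominates a geometric mean. In particular,

$$\max\{\omega l^2,G^2/\omega\}\ge Gl. \tag{3.10}$$

A *modulus* is a function $\varpi(r,\gamma)\ge0$ of $r>0$ and $\gamma\ge0$ that is positive for $\gamma>0$, nondecreasing in both arguments, and such that $\varpi(r,\gamma)/r$ is nonincreasing in $r$. It is then continuous in $r$, so for $\gamma>0$ there is a unique $\rho(\gamma)>0$ with

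$$\rho(\gamma)\,\varpi(\rho(\gamma),\gamma)=\gamma .$$

We say that $f$ *has modulus $\varpi$* on a set if $\|\nabla^2f(y)-\nabla^2f(x)\|\le\varpi(l,G)$ for every nontrivial segment $[x,y]$ in that set.

**Corollary 3.5.** *Under A1, if $\varepsilon_H=\infty$ and $f$ has modulus $\varpi$ on $K$, then*

$$\mathcal I\le\Delta\,\sup_{\gamma\ge\varepsilon}\frac1{\gamma\rho(\gamma)}. \tag{3.11}$$

*Proof.* Take an admissible segment that starts at a non-solution. Then $G>\varepsilon$, and $\omega\le\varpi(l,G)$ by monotonicity. If $l\le\rho(G)$, then $\omega\le G/\rho(G)$, so $G^2/\omega\ge G\rho(G)$. If $l>\rho(G)$, then (3.10) gives the same lower bound on the maximum. Hence $d\ge\inf_{\gamma\ge\varepsilon}\gamma\rho(\gamma)$. □

For $\varpi(r,\gamma)=\ell(\gamma)r^\nu$, with $\nu\in(0,1]$ and any positive nondecreasing $\ell$, the bound (3.11) reads

$$\mathcal I\le\Delta\sup_{\gamma\ge\varepsilon}\ \ell(\gamma)^{\frac1{1+\nu}}\gamma^{-\frac{2+\nu}{1+\nu}} .$$

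Constant $\ell$ gives the Hölder rate of Grapiglia and Nesterov (2017). The case $\nu=1$ covers every condition of the form $\|\mathrm D^3f\|\le\ell(\|\nabla f\|)$.

The next corollary contains (1.4). It also shows that large third derivatives are harmless at points of strong negative curvature.

**Corollary 3.6.** *Under A1, let $f\in\mathcal C^3$ and $L(z)=\|\mathrm D^3f(z)\|$. Let $b$ be a positive $1$-Lipschitz function such that, for all $z\in K$ with $L(z)>0$,*

$$b(f(z))\le\max\left\{\frac{\|\nabla f(z)\|^{3/2}}{L(z)^{1/2}},\ \frac{(\lambda(z)/19)^3}{L(z)^2},\ \min\left\{\frac{\varepsilon^{3/2}}{L(z)^{1/2}},\frac{(\varepsilon_H/19)^3}{L(z)^2}\right\}\right\}. \tag{3.12}$$

*Then $\mathcal I\le2\int_{f_{\rm low}}^{f(x_0)}\mathrm dt/b(t)$.*

*Proof.* Take an admissible segment $[x,y]$ where $x$ is not a solution, and let $q=\max\{\omega l^2,G^2/\omega\}$. Some $z\in[x,y]$ has $L(z)\ge\omega/l$. For this point,

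$$\frac{G^{3/2}}{L(z)^{1/2}}\le\left(\frac{G^2}\omega\right)^{3/4}(\omega l^2)^{1/4}\le q,\qquad\frac{\omega^3}{L(z)^2}\le\omega l^2\le q .$$

We have $\|\nabla f(z)\|\le G$ and $\lambda(z)\le\lambda(x)+\omega\le19\omega$. Since $x$ is not a solution, $\varepsilon<G$ or $\varepsilon_H<18\omega$. So the right-hand side of (3.12) is at most $q$.

By (3.10), $|f(z)-f(x)|\le Gl\le q$, and hence $b(f(x))\le2q$. Taking the infimum over segments gives $b(t)\le2\delta(x)+|f(x)-t|$ for all $t$. Therefore $b\le2d$. □

**Corollary 3.7.** *Assume A1.*

*(a) If $f\in\mathcal C^3$ and $\|\mathrm D^3f\|\le L_0+L_1\|\nabla f\|^\alpha$ on $K$, with $0\le\alpha\le3$, then, with an absolute constant,*

$$\mathcal I=\mathcal O\left(\Delta\left(\frac{L_0^{1/2}}{\varepsilon^{3/2}}+\frac{L_1^{1/2}}{\varepsilon^{(3-\alpha)/2}}+\frac{L_0^2}{\varepsilon_H^3}+\frac{L_1^{2/(1+\alpha)}}{\varepsilon_H^{(3-\alpha)/(1+\alpha)}}\right)\right).$$

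*In (b) and (c), we fix $f$, $x_0$ and $\sigma_0$, take $\varepsilon_H=\infty$, and let $\varepsilon\to0$.*

*(b) If $f$ is a polynomial of degree $m\ge3$, Algorithm 1 needs $\mathcal O(\varepsilon^{-m/2})$ evaluations.*

*(c) Let $f\in\mathcal C^\infty$ with $\mathcal L_f(x_0)$ bounded. Suppose that at each critical point in $\mathcal L_f(x_0)$, the Taylor series has a first nonzero homogeneous term $P$ of positive degree, and $\nabla P(h)\ne0$ for $h\ne0$. Then Algorithm 1 needs $\mathcal O(\log(1/\varepsilon))$ evaluations.*

*Proof.* (a) Let $\gamma=\|\nabla f(z)\|$ and $e=\varepsilon_H/19$. At each $z\in K$ we have $L(z)\le M\gamma^\beta$, where $(M,\beta)$ is $(2L_0,0)$ or $(2L_1,\alpha)$. If the minimum in (3.12) equals its first term, the right-hand side of (3.12) is at least $\varepsilon^{(3-\beta)/2}M^{-1/2}$. Otherwise it is at least

$$\max\{\gamma^{(3-\beta)/2}M^{-1/2},\ e^3M^{-2}\gamma^{-2\beta}\}\ge e^{\frac{3-\beta}{1+\beta}}M^{-\frac2{1+\beta}} .$$

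Indeed, the first term is nondecreasing in $\gamma$, the second is nonincreasing, and both equal the right-hand side at $\gamma=(e^2/M)^{1/(1+\beta)}$. Apply Corollary 3.6 with $b$ equal to the smallest of these four constants.

(b) Since $R=\mathcal O(1/\varepsilon)$, we have $\max_KL=\mathcal O(\varepsilon^{-(m-3)})$. Apply (a) with $L_1=0$, and then (3.8).

(c) Let $z^*$ be a critical point with $\deg P=m\ge2$. For small $h\neq0$,

$$\|\nabla f(z^*+h)\|\ge c\|h\|^{m-1},\qquad L(z^*+h)\le C\|h\|^{m-3},\qquad|f(z^*+h)-f(z^*)|\le C\|h\|^m .$$

So the critical points in $\mathcal L_f(x_0)$ are isolated, and their values form a finite set $V$. Near these points, $\|\nabla f\|^{3/2}L^{-1/2}\ge c'\operatorname{dist}(f,V)$. By compactness, the same holds on all of $\mathcal L_f(x_0)$ with a smaller $c'$.

Hence (3.12) holds for $b(t)=c''\max\{\varepsilon^{3/2},\operatorname{dist}(t,V)\}$, with $c''\in(0,1]$ independent of $\varepsilon$. The integral of $1/b$ and the last term of (3.8) are both $\mathcal O(\log(1/\varepsilon))$. □

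Part (a) with $\alpha=1$ recovers (1.3), with the growth condition needed only on the sublevel set. If $L_0>0$, the last term of (3.8) is at most $\log_2^+(\sigma_0/L_0)$ plus a multiple of the bound in (a). The additive logarithms then do not depend on the tolerances, as in Fang et al. (2026).

## 4 Lower bounds

In this section $\varepsilon_H=\infty$. A *method* is any measurable rule, possibly randomized, that chooses points one after another and receives $f$ and all its derivatives at each. Its output counts as one of these points.

We fix an even $\mathcal C^\infty$ function $\chi$ that equals $1$ on $[-\frac12,\frac12]$, vanishes outside $(-1,1)$, and is nonincreasing on $[0,\infty)$.

We first show that (3.11) is optimal for every modulus. The proof adapts the randomly rotated chain of Carmon et al. (2020). The additional feature is that our function is exactly quadratic wherever its gradient is small.

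**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $\varpi$ be a modulus, $\gamma\ge\varepsilon$, $\Delta>0$ and $p=\lfloor c\Delta/(\gamma\rho(\gamma))\rfloor$. For all large enough $n$ and every method, there is a coercive $f\in\mathcal C^\infty(\mathbb R^n)$, with modulus $\varpi$ on $\mathbb R^n$ and $f(0)-\inf f\le\Delta$, such that with probability at least $1/2$ none of the first $p$ points is a solution.*

*Proof.* Assume $p\ge1$. Let $\Psi(t)=1-\chi(t)$ for $t\ge0$ and $\Psi(t)=0$ for $t<0$. Let $\Phi(t)=2\int_{-\infty}^t\chi(u/6)\,\mathrm du$. Then $0\le\Phi\le24$, $0\le\Phi'\le2$, and $\Phi'=2$ on $[-3,3]$.

For orthonormal $u_1,\dots,u_p$, write $y_i=\langle u_i,x\rangle$ and $y_0=1$. For $S\ge p$, define

$$W(x)=\sum_{i=1}^p\Psi(y_{i-1})\Phi(y_i),\qquad V(x)=\chi(\|x\|/S)\,W(x),\qquad\varphi(x)=\tfrac12\|x\|^2-V(x).$$

We have $0\le W\le24p$, so $\varphi(0)-\inf\varphi\le24p$. Each $y_i$ enters at most two terms of $W$. Hence $\|\nabla W\|=\mathcal O(\sqrt p)$, while $\|\nabla^2W\|$ and $\|\mathrm D^3W\|$ are $\mathcal O(1)$. The $j$-th derivative of $\chi(\|x\|/S)$ is $\mathcal O(S^{-j})$ for $j\le3$. The product rule thus gives an absolute constant $C_1\ge1$ with

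$$\|\nabla V\|\le C_1\sqrt p,\qquad\|\nabla^2V\|\le C_1,\qquad\|\mathrm D^3V\|\le C_1. \tag{4.1}$$

Take $S=2(C_1+1)p$. We claim that

$$\|\nabla\varphi(x)\|<1\quad\Longrightarrow\quad\|x\|<S/2,\quad y_p>1,\quad\mathrm D^3\varphi(x)=0. \tag{4.2}$$

The first conclusion follows from (4.1). For $\|x\|<S/2$,

$$\langle\nabla\varphi(x),u_i\rangle=y_i-\Psi(y_{i-1})\Phi'(y_i)-\Psi'(y_i)\Phi(y_{i+1}),$$

where the last term is absent for $i=p$. If $i\ge1$ is the first index with $y_i\le1$, this is at most $y_i-\Phi'(y_i)\le-1$. So all of $y_1,\dots,y_p$ exceed $1$, and the expression equals $y_i-\Phi'(y_i)$. This is at least $1$ if $y_i\ge3$. Hence $y_1,\dots,y_p$ lie in $(1,3)$, and $\varphi$ is quadratic near $x$. This proves (4.2).

Let $\rho=\rho(\gamma)$, $w=4C_1\rho$ and $f(x)=2\gamma w\,\varphi(x/w)$. With $c=1/(192C_1)$, we get $f(0)-\inf f\le48\gamma wp\le\Delta$. On a segment with $G<2\gamma$, the Hessian of $f$ is constant by (4.2). On any other segment, (4.1) gives

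$$\|\nabla^2f(y)-\nabla^2f(x)\|\le\frac{4C_1\gamma}w\min\left\{1,\frac lw\right\}\le\varpi(\rho,\gamma)\min\left\{1,\frac l\rho\right\}\le\varpi(l,\gamma)\le\varpi(l,G).$$

So $f$ has modulus $\varpi$.

After rescaling, we may regard the method as querying $\varphi$. Draw $(u_1,\dots,u_p)$ uniformly at random, and fix the random seed of the method. Define $\varphi_j$ like $\varphi$, keeping only the first $j$ terms of $W$. Let $z_1,\dots,z_p$ be the points produced when the $j$-th query is answered with $\varphi_j$.

Then $z_j$ depends only on $u_1,\dots,u_{j-1}$. Given these vectors, each $u_i$ with $i\ge j$ is uniform on the unit sphere of their orthogonal complement. By Chebyshev's inequality,

$$\mathbb P\left(\|z_j\|<S\text{ and }\langle u_i,z_j\rangle\ge\tfrac12\right)\le\frac{4S^2}{n-p}\qquad(j\le i\le p).$$

For $n\ge p+8p^2S^2$, with probability at least $1/2$ none of these events occurs. In that case $\varphi$ and $\varphi_j$ have the same value and derivatives at $z_j$. By induction, the $z_j$ are then the points that the method produces on $\varphi$.

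By (4.2), each of them has $\|\nabla f(wz_j)\|\ge2\gamma>\varepsilon$. Averaging over the seed yields one choice of $u_1,\dots,u_p$ with the required property. □

For $\varpi(r,\gamma)=(L_0+L_1\gamma^\alpha)r$ with $L_1>0$ and $\alpha>3$, the number $p$ grows like a positive power of $\gamma$. So the range $\alpha\le3$ in Corollary 3.7(a) cannot be extended.

Next we show that the integral in (1.4) is optimal, already for $n=1$. The information argument is the classical one for bisection. See Chewi et al. (2023) for related one-dimensional bounds.

**Theorem 4.2.** *There is an absolute constant $\eta\in(0,1]$ with the following property. Let $b:\mathbb R\to(0,\infty)$ be $\eta$-Lipschitz and let $\Delta,\varepsilon>0$. There is a point $x_0$ such that, for every method, some coercive nonnegative $f\in\mathcal C^\infty(\mathbb R)$ satisfies*

$$f(x_0)=\Delta,\qquad|f'''|\le\frac{|f'|^3}{b(f)^2}\ \text{ on }\mathbb R, \tag{4.3}$$

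*and with probability at least $1/2$ the method needs more than $\frac\eta4\int_0^\Delta\frac{\mathrm dt}{b(t)}-\frac12$ points to find a solution.*

*Proof.* Let $t_0=\Delta$, $h_i=b(t_i)/(2\eta)$ and $t_{i+1}=t_i-h_i$. Then

$$\tfrac12b(t_i)\le b(t)\le\tfrac32b(t_i)\qquad\text{for }|t-t_i|\le h_i. \tag{4.4}$$

Hence $h_{i+1}/h_i\in[\frac12,\frac32]$ and $\int_{t_{i+1}}^{t_i}\mathrm dt/b\le1/\eta$. The last index $N$ with $t_N\ge0$ therefore satisfies $N+1\ge\eta\int_0^\Delta\mathrm dt/b$. We may assume $N\ge2$, since otherwise any quadratic with the required value at $x_0$ will do.

Let $\xi_1,\dots,\xi_{N-1}$ be independent uniform signs. Set

$$a_i=\frac{h_i}{50},\qquad r_i=\frac{a_1}{2\varepsilon}\,4^{1-i},\qquad c_1=0,\qquad c_{i+1}=c_i+\xi_ir_{i+1}.$$

The ratios $a_i/r_i$ increase, starting from $2\varepsilon$. Define $J_i=(c_i-r_i,c_i+r_i)$ and

$$q_i(x)=t_i+a_i\frac{(x-c_i)^2}{r_i^2},\qquad\chi_i(x)=\chi\left(\frac{x-c_i}{r_i}\right),\qquad f=q_1+\sum_{i=1}^{N-1}\chi_i\,(q_{i+1}-q_i).$$

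The two possible intervals $J_{i+1}$ are disjoint, and $\chi_i=1$ on both. Thus $f=q_1$ outside $J_1$, $f=q_N$ on $J_N$, and $f=(1-\chi_i)q_i+\chi_iq_{i+1}$ on $J_i\setminus J_{i+1}$. In particular $f\ge0$. The point $x_0=r_1\sqrt{h_0/a_1}$ lies outside $J_1$ and satisfies $f(x_0)=\Delta$.

For $i<N$ and $x\in J_i$, we have $|x-c_{i+1}|\le5r_{i+1}$, so

$$t_{i+1}\le q_{i+1}\le t_{i+1}+\tfrac12h_{i+1}\le t_i\le q_i\le t_i+a_i. \tag{4.5}$$

On $A_i=\{r_i/2\le|x-c_i|<r_i\}$, consider

$$f'=(1-\chi_i)q_i'+\chi_iq_{i+1}'+\chi_i'(q_{i+1}-q_i).$$

Each term is zero or has the sign of $x-c_i$, and $|q_i'|,|q_{i+1}'|\ge a_i/r_i$. So $|f'|\ge a_i/r_i$ on $A_i$.

The product rule gives $|f'''|\le C_2a_i/r_i^3$ on $A_i$, with $C_2\ge1$ absolute. Also $b(f)\le150\eta a_i$ there, by (4.4) and (4.5). With $\eta=1/(150\sqrt{C_2})$, the inequality in (4.3) holds on $A_i$. Outside the sets $A_i$ we have $f'''=0$, so it holds everywhere.

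On the rest of $J_i\setminus J_{i+1}$ we have $|f'|\ge2a_{i+1}/r_{i+1}$, and outside $J_1$ we have $|f'|\ge2a_1/r_1$. Hence all solutions lie in $J_N$.

We now reveal the signs gradually, starting from $j=1$. When the method queries $z$, we reveal $\xi_j$ and increase $j$ for as long as $z\in J_j$ and $j<N$. The answer at $z$ is determined by the revealed signs, because the terms of $f$ with $i\ge j$ vanish to all orders outside $J_j$.

Each new sign ends the loop with conditional probability at least $1/2$. So a query reveals at most two signs in expectation. Reaching $J_N$ reveals all $N-1$ signs. By Markov's inequality, this happens within $(N-1)/4$ queries with probability at most $1/2$. Averaging yields one sequence of signs with the same property. □

Finally, the method of Goyens and Grapiglia satisfies neither the last claim of Theorem 3.4 nor Corollary 3.7(c).

**Proposition 4.3.** *Consider the method based on (2.1), (2.3) and the floor $\sigma_{\min}$.*

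*(a) With $\sigma_0=2\ge\sigma_{\min}$, $\varepsilon<1$ and exact model minimization, it never stops on some positive $f\in\mathcal C^\infty(\mathbb R)$.*

*(b) On $f(x)=x^4$, from a small enough $x_0>0$, the number of its iterations is at least of order $\varepsilon^{-1/6}$.*

*Proof.* (a) Let $M_k=2^{k+3}$. At each integer $k\ge0$, prescribe

$$f(k)=M_k^{-1/2},\qquad f'(k)=-1,\qquad f''(k)=1-M_k/2 .$$

The exact step at $k$ is the positive root of $\frac\sigma2s^2+(1-M_k/2)s-1$. It lies in $(3,4)$ for $\sigma=M_k/4$, lies in $(1,2)$ for $\sigma=M_k/2$, and equals $1$ for $\sigma=M_k$.

The trial points of the first two kinds form a locally finite set of positive non-integers. Modify $e^x$ in small neighbourhoods of the nonnegative integers, avoiding this set, to obtain a positive smooth function with the prescribed data.

Suppose that $x_k=k$ and $\sigma_k=M_k/4$, as holds for $k=0$ with $x_0=0$. The first two trials increase $f$ and are rejected. The third decreases $f$ by $(1-2^{-1/2})M_k^{-1/2}$ and passes (2.3). So $x_{k+1}=k+1$ and $\sigma_{k+1}=M_{k+1}/4$. By induction, $|f'(x_k)|=1$ for all $k$.

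(b) Convexity and (2.1) give $|s|\le C|x_k|^{3/2}$ with $C=(24/\sigma_{\min})^{1/2}$. If $Cx_0^{1/2}\le1/2$, then by induction $x_k/2\le x_{k+1}\le x_k$, and

$$x_{k+1}^{-1/2}\le x_k^{-1/2}\left(1-Cx_k^{1/2}\right)^{-1/2}\le x_k^{-1/2}+C .$$

Termination requires $x_k^{-1/2}\ge(4/\varepsilon)^{1/6}$, which proves the claim. □
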